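# No ties at the threshold: Almost sure localization of critical stuck walks for arbitrary interaction strength

Claude

*Autonomous unpublished manuscript*

## Abstract

The stuck walk of Erschler, Tóth and Werner is a self-interacting walk on $\mathbb Z$ whose trap changes size at an explicit sequence of thresholds $\alpha_L$. Its behavior at the thresholds was left open. We show that at $\alpha=\alpha_L$ the walk localizes on exactly $L+2$ sites almost surely, for every $L\ge2$ and *every* interaction strength. The proof has parallels with the sample-count analysis of gradient bandits with large learning rates: a conservation law turns the two exits of an interval into competing arms, and exactly one of them is sampled infinitely often.

## 1 Introduction

A random walk that reacts to its own past may end up confined to finitely many sites. The best known example is the vertex-reinforced walk on $\mathbb Z$, which has finite range [8] and settles on five sites [9]. Erschler, Tóth and Werner [3, 4] introduced a walk that is repelled by its past crossings of the two nearest edges and attracted, with relative weight $\alpha$, by its crossings of the next two. They found thresholds $\alpha_2>\alpha_3>\cdots$ such that for $\alpha_{L+1}<\alpha<\alpha_L$ the walk gets stuck on $L+2$ sites with positive probability.

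The thresholds themselves are listed as an open problem in [3, Section 4]. Those authors expect that at $\alpha=\alpha_L$ the walk cannot get stuck on $L+1$ sites. They note that their method proves neither this nor that $L+2$ sites have positive probability. Kious [6] obtained almost sure results between the thresholds and also left the critical values open. We settle the problem.

> *For every $L\ge2$ and every interaction strength $\beta>0$, the stuck walk with $\alpha=\alpha_L$ almost surely has finite range and visits exactly $L+2$ sites infinitely often.*

Our approach has parallels with the work of Mei et al. [7] on gradient bandits with arbitrary constant learning rates. They study the set of actions that a softmax policy samples infinitely often. Finite sample counts keep the parameters bounded, and bounded parameters force further samples by the extended Borel–Cantelli lemma [1]. They then show that cumulative progress outweighs noise for any step size. A stuck walk is a row of two-action softmax policies, one per site, with $\beta$ as the learning rate, so the same question arises.

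Three difficulties arise at a threshold. **(1)** The first-order drift at the ends of an interval of $L+1$ sites is zero, so a law of large numbers cannot tell whether the walk leaves it. **(2)** The walk may stay in such an interval for an exponentially long time, which makes very unlikely steps relevant. **(3)** The two exits might both be used forever, each about $\log t$ times, and their rates have no explicit form.

Our proof rests on two findings.

- **(i)** A weighted sum of logits is conserved between exits from the interval. Finitely many exits would therefore bring the logits back to a bounded set again and again, which forces another exit.
- **(ii)** Each exit raises the barrier at the opposite end. At infinitely many barrier heights, the choice between the exits obeys a softmax-type lower bound, so the leading exit has a fixed chance of winning forever.

## 2 Setting and Background

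Let $(X_t)_{t\ge0}$ be a nearest-neighbor walk on $\mathbb Z$ with any fixed starting point. *Edge $j$* is $\{j-1,j\}$, and $\ell_t(j)$ counts its crossings up to time $t$. The *logit* at site $j$, called the stream in [3], is
$$\theta_t(j)=-\alpha\ell_t(j-1)+\ell_t(j)-\ell_t(j+1)+\alpha\ell_t(j+2).\tag{1}$$

**The stuck walk.** Given the past, the walk steps right with probability $1/(1+e^{-2\beta\theta_t(X_t)})$ and left otherwise. Equivalently, let $Z_0,Z_1,\dots$ be independent with $\mathbb P(Z_t>y)=1/(1+e^{2\beta y})$, and step right if and only if $\theta_t(X_t)+Z_t>0$. Put $\mathcal F_t=\sigma(Z_0,\dots,Z_{t-1})$. If $I$ is a random set of times with $\{t\in I\}\in\mathcal F_t$, a union bound gives
$$\mathbb P\big(|Z_t|\ge y\text{ for some }t\in I\big)\le 2e^{-2\beta y}\,\mathbb E|I|.\tag{2}$$
We write $\mathcal A_\infty$ for the interval of sites visited infinitely often.

**Critical parameters.** Throughout, $L\ge2$, $\beta>0$ and
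$$\gamma=\frac{\pi}{L+2},\qquad \alpha=\alpha_L:=\frac1{1+2\cos2\gamma}.$$
Since $\alpha\le1$, a step changes each logit by at most $1$. Positive constants $c,C$ depend only on $L$ and $\beta$ and may change between occurrences. The norm $\|\cdot\|$ is the maximum norm. Define
$$\varphi_j=\frac{\sin(j\gamma)\sin((j+1)\gamma)}{\sin\gamma\,\sin2\gamma},\qquad \Phi=\sum_{j=1}^L\varphi_j .$$
This is the trigonometric profile of [3, 6] at the threshold. It is positive for $1\le j\le L$ and vanishes at $j=-1,0,L+1,L+2$. Also $\varphi_1=\varphi_L=1$ and $\varphi_j=\varphi_{L+1-j}$. Because $1$ and $e^{\pm2i\gamma}$ are the roots of $\alpha z^3-z^2+z-\alpha$,
$$-\alpha\varphi_{j-1}+\varphi_j-\varphi_{j+1}+\alpha\varphi_{j+2}=0\quad\text{for all }j.\tag{3}$$

**Proposition 1** (Conservation law). *For all $x$ and $t$,*
$$\sum_{j=1}^L\varphi_j\,\theta_t(x+j)=\alpha\big(\ell_t(x+L+2)-\ell_t(x)\big).$$

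*Proof.* For $1\le m\le L+1$, the coefficient of $\ell_t(x+m)$ on the left is $-\alpha\varphi_{m+1}+\varphi_m-\varphi_{m-1}+\alpha\varphi_{m-2}$, which is zero by (3). For $m=0$ and $m=L+2$ it is $-\alpha\varphi_1$ and $\alpha\varphi_L$. ∎

**Known results on stuck walks.** For parameters in $(\alpha_{L+1},\alpha_L)$, Erschler, Tóth and Werner [3] proved that $|\mathcal A_\infty|=L+2$ has positive probability and conjectured that it is almost sure. For the same parameters, Kious [6] proved finite range and $|\mathcal A_\infty|\in\{L+2,L+3\}$ almost surely. He also proved that $|\mathcal A_\infty|=3$ for parameters above $\alpha_2=1$.

At $\alpha_L$, these theorems say only that $\mathcal A_\infty$ is empty or has at least $L+1$ sites. To our knowledge, even localization with positive probability has not been shown there. We borrow ideas from both papers, as indicated below, but do not use their theorems.

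## 3 Almost Sure Localization at the Thresholds

### 3.1 Two Failure Modes

A *cell* is an interval of $L+1$ sites. Since the starting point is arbitrary, it suffices to study the cell $\{0,\dots,L\}$. Every statement then has translated and reflected versions. The *inner logits* and the two *barrier heights* are
$$v_t=(\theta_t(1),\dots,\theta_t(L-1)),$$
$$H_t^-=\alpha\big(\ell_t(L+1)-\ell_t(-1)\big),\qquad H_t^+=\alpha\big(\ell_t(0)-\ell_t(L+2)\big).$$
Let $\lambda(v)=\sum_{j=1}^{L-1}\varphi_{j+1}v(j)$ and $\rho(v)=\sum_{j=1}^{L-1}\varphi_jv(j)$. Proposition 1 gives
$$\theta_t(0)=H_t^--\lambda(v_t),\qquad \theta_t(L)=-H_t^+-\rho(v_t).\tag{4}$$

A *stay* is a maximal run of steps taken from sites of the cell. The heights do not change until its last step. Leaving on the right and returning raises $H^-$ by $2\alpha$ and does not raise $H^+$. The reflected statement holds on the left.

The exits thus behave like two arms, each of which makes the other less likely when sampled. A trap of $L+1$ sites would mean that neither arm is sampled infinitely often. A trap of $L+3$ or more sites would mean that, for some cell, both are. We exclude these two failures in turn.

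### 3.2 Conservation Forces Exploration

The *cell chain* has states $s=(x,v)\in\{0,\dots,L\}\times\mathbb R^{L-1}$. It moves like the walk at inner sites, steps inward from $0$ and $L$, and updates $v$ by the increments of (1). It draws a noise variable $Z_t$ at every step. Define
$$G_t^+=Z_t-\rho(v_t)\ \text{ if }X_t=L,\qquad G_t^-=\lambda(v_t)-Z_t\ \text{ if }X_t=0,$$
with value $-\infty$ otherwise, and let
$$\tau^\pm(h)=1+\min\{t\ge0:G_t^\pm>h\}.$$
By (4), a stay with heights $H^\pm$ follows the cell chain until it exits at time $\min\{\tau^-(H^-),\tau^+(H^+)\}$, on the corresponding side. The chain itself does not depend on the heights. The reflection $x\mapsto L-x$, $v(j)\mapsto-v(L-j)$, $Z\mapsto-Z$ exchanges $G^+$ and $G^-$.

**Lemma 1** (Bounded parameters). *There are $r,\varepsilon,\kappa>0$ such that the hitting time $T_B\ge0$ of $B=\{(x,v):\|v\|\le r\}$ satisfies $\mathbb E_se^{\kappa T_B}\le e^{\varepsilon\|v\|}$ for all $s=(x,v)$. In particular, $\mathbb E_sT_B\le C\|v\|$.*

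**Lemma 2** (Every cell is left). *For $h\ge0$, $\mathbb E_s\tau^+(h)\le C(\|v\|+e^{2\beta h})$. Hence every stay in every cell is finite almost surely.*

**Proof sketch.** The argument resembles Lemmas 1 and 2 of [7]. If the exits are sampled finitely often, the heights freeze. By Lemma 1 and (4), all logits of the cell then return to a bounded set infinitely often. The conditional exit probabilities are therefore not summable, so another exit occurs. Complete proofs of all results are in the appendices.

### 3.3 Warm up: Localization on at most $L+3$ Sites

The next lemma compares progress with noise. After $k$ right exits, the left barrier has grown linearly in $k$, while the time spent in the cell is only polynomial in $k$.

**Lemma 3** (A large lead is kept). *Let $\sigma$ be a stopping time and $h\ge0$. On $\{\sigma<\infty,\ X_\sigma\ge L,\ H^+_\sigma\le h\}$,*
$$\mathbb P(\text{the walk visits }-1\text{ after }\sigma\mid\mathcal F_\sigma)\le C\big(\|v_\sigma\|+e^{2\beta h}\big)e^{-cH^-_\sigma}.$$

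**Theorem 1.** *Almost surely, the range is finite and $|\mathcal A_\infty|\in\{L+2,L+3\}$.*

**Proof sketch.** At an unexplored cell, a bounded number of prescribed steps creates a large lead. So each new cell has a fixed chance of never being crossed, and the range is finite. If $L+4$ sites were visited infinitely often, Proposition 1 and Lemma 3 would make all crossing counts $O(\log^2t)$ along a sequence of times. But these counts sum to $t$.

### 3.4 Localization on Exactly $L+2$ Sites

Lemma 3 gives nothing when the two heights are close. That case requires comparing exit probabilities up to a constant factor, although each is exponentially small per step.

**Lemma 4** (A softmax bound for the exits). *There is an unbounded set $\mathcal H\subset(1,\infty)$ such that for all $h\in\mathcal H$, $H\ge h$ and $s\in B$,*
$$\mathbb P_s\big(\tau^+(h)<\tau^-(H)\big)\ge\frac1{1+Ce^{-c(H-h)}}.$$

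**Proof sketch.** Let $f(H)$ be the largest chance, over starting states in $B$, of passing height $H$ within a time window. By symmetry, $f$ bounds the chance of either exit from above. A monotone coupling bounds the chance of a right exit from below by $cf(h+D)$, for a constant $D$. Finally, $f$ lies between two exponentials, and this yields heights at which the shift by $D$ costs only a constant factor.

**Theorem 2.** *For every $L\ge2$ and $\beta>0$, the stuck walk with $\alpha=\alpha_L$ has $|\mathcal A_\infty|=L+2$ almost surely.*

**Proof sketch.** On a trap of $L+3$ sites, both heights diverge. Wait until one of them reaches a level in $\mathcal H$. The bounds of Lemma 4 for successive exits have a positive product, so with a fixed probability only one exit is used from then on. This opportunity recurs at every level in $\mathcal H$.

**Discussion.** A gradient bandit samples at least two arms infinitely often [7], because its update shrinks as one arm takes over. Here the update to the rival barrier does not shrink, and only one exit survives. In both models the step size affects the constants but not the outcome.

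### 3.5 Size of the Range and Time to Localize

**Theorem 3.** *Let $T_*=\sup\{t:X_t\notin\mathcal A_\infty\}$. For $m\ge1$ and $t\ge2$,*
$$\mathbb P\Big(\sup_k|X_k-X_0|\ge m\Big)\le Ce^{-cm},\qquad \mathbb P(T_*\ge t)\ge e^{-C\log^2t}.$$

The trap therefore lies near the starting point, but the time needed to select it has no stretched-exponential moment.

## 4 Conclusions and Future Directions

At each threshold, the stuck walk almost surely selects the larger of the two neighboring trap sizes. It remains to determine whether the edge frequencies in the trap converge, and to find the true tail of $T_*$.

**Limitations:** The conservation law is specific to the thresholds $\alpha_L$. We prove nothing about other parameters, including their limit $1/3$. Our constants are not uniform in $L$ or $\beta$, and we give no upper bound on the tail of $T_*$.

## Appendix A: Almost Sure Localization

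Lemmas 5–9 are stated and proved in Appendix B. Lemma 7 uses Lemma 2, and the others use nothing from this appendix.

### Proof of Lemma 1

Let $C_0\ge1$ and $u_n$ be as in Lemma 6(b). Put $R=\|v_0\|$ and $n=\lceil2C_0R\rceil$. If $u_n+1\le R/(4C_0)$, then $\|v_n\|\le R/4$. By (2), this condition fails with probability at most $Ce^{-cR}$. In all cases $\|v_n\|\le R+n$.

Take $\varepsilon$ small and $\kappa=\varepsilon/(8C_0)$. For all $R$ above some constant $r$,
$$\mathbb E\,e^{\kappa n+\varepsilon\|v_n\|}\le e^{\kappa+\varepsilon R/4}\big(e^{\varepsilon R/4}+1\big)\le e^{\varepsilon R}.$$
Repeat this from the new state until the state is in $B$. Along the resulting times, $e^{\kappa t+\varepsilon\|v_t\|}$ is a nonnegative supermartingale. Fatou's lemma gives the first claim, and Jensen's inequality gives the second. ∎

### Proof of Lemma 2

From $B$, the chain moves straight to $L$ and then has $G^+>h$ with probability at least $ce^{-2\beta h}$. Let an attempt consist of $L+1$ steps followed by a wait for $B$. By Lemma 1, each attempt has conditional mean length at most $C$, and the first starts after mean time at most $C\|v\|$. The mean number of attempts up to the first success is at most $Ce^{2\beta h}$. This proves the bound.

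For a stay of the walk, apply the bound at its start with $h=\max\{H^+,0\}$. ∎

### Proof of Lemma 3

Number the stays after $\sigma$ as in Lemma 7. Up to and including the first one that exits left, stay $k$ is admissible, starts at $L$, and has $H^-\ge H^-_\sigma+2\alpha k$. By (8), a left exit in this stay requires one of its steps to have
$$|Z|\ge(H^-_\sigma+2\alpha k)/\Phi-1.$$
By (2) and Lemma 7, the probability of any left exit is at most
$$\sum_{k\ge0}C\big(\|v_\sigma\|+e^{2\beta h}\big)(k+1)^2e^{-2\beta(H^-_\sigma+2\alpha k)/\Phi}.$$
Summing the series proves the claim. ∎

### Proof of Theorem 1

**First part: finite range.** Suppose $X_0\ge L+1$, and condition on the history at the first visit to $L+1$. Edges $j\le L+1$ have not yet been crossed.

Fix $k$. As long as all departures from $L$ go right, we have $\theta(L)\ge-2k$ at the first $k$ visits to $L$. So with probability at least $(1+e^{4\beta k})^{-k}$, none of these visits is followed by a left step.

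On this event, if there are fewer than $k$ visits, then $-1$ is never reached. Otherwise, just after the $k$th departure, $H^-=\|v\|=2\alpha k$ and $H^+\le0$. For a large constant $k$, Lemma 3 then bounds the chance of reaching $-1$ by $1/2$.

Thus, from each new minimum, the walk advances $L+2$ further sites with conditional probability at most $1-c$. By iteration and reflection,
$$\mathbb P\Big(\sup_t|X_t-X_0|\ge m(L+2)\Big)\le2(1-c)^m.\tag{5}$$
The range is therefore finite, and Lemma 2 gives $|\mathcal A_\infty|\ge L+2$.

**Second part: at most $L+3$ sites.** By translation and countability, it suffices to exclude the event that $\max\mathcal A_\infty=L+1$ and $-2\in\mathcal A_\infty$. We work on this event and allow random constants in $O(\cdot)$.

Let $Y_t=1+\max_{k<t}|Z_k|$. Almost surely $Y_t=O(\log t)$. Lemma 5, applied from time $0$, and Proposition 1 give, for $k\le t$,
$$\begin{aligned}X_k\ge x+L+1&\ \Longrightarrow\ \alpha\big(\ell_k(x)-\ell_k(x+L+2)\big)\le\Phi Y_t,\\ X_k\le x&\ \Longrightarrow\ \alpha\big(\ell_k(x+L+2)-\ell_k(x)\big)\le\Phi Y_t.\end{aligned}\tag{6}$$
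Take a large $t$ with $X_t=L+1$. Edge $L+2$ is crossed finitely often, so (6) with $x=0$ gives $\ell_t(0)=O(\log t)$.

Put $d_k=\ell_k(L)-\ell_k(-2)$ and use (6) with $x=-2$. We have $d_k\ge-O(\log t)$ whenever $X_k\ge L-1$. This extends to all $k\le t$, because $d$ cannot increase before the next such time. We also have $d_k\le O(\log t)$ whenever $X_k\le-2$.

Edge $L$ is not crossed during a sojourn in $(-\infty,-1]$. Hence each such sojourn before $t$ crosses edge $-2$ only $O(\log t)$ times. There are at most $\ell_t(0)+1$ sojourns, so $\ell_t(-2)=O(\log^2t)$.

The cell $\{-1,\dots,L-1\}$ has left height $\alpha d_t$. When $X_t\ge L$, its right height is at most $\Phi Y_t$, by (6) with $x=-1$. For each deterministic $t$, Lemma 3 therefore gives
$$\mathbb P\big(X_t\ge L,\ Y_t\le\log^{3/2}t,\ d_t\ge\log^2t,\ -2\in\mathcal A_\infty\big)\le C\big(t+e^{C\log^{3/2}t}\big)e^{-c\log^2t}.$$
This is summable. So at all large times with $X_t=L+1$ we have $d_t<\log^2t$, and thus $\ell_t(L)=O(\log^2t)$.

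At these times $\theta_t(j)\ge-Y_t$ for all $j\le L$. By (1),
$$\ell_t(L+1)\le\ell_t(L)+\alpha\ell_t(L+2)+Y_t,$$
$$\alpha\ell_t(j-1)\le\ell_t(j)+\alpha\ell_t(j+2)+Y_t\qquad(j\le L).$$
Descending induction shows that each of the finitely many nonzero counts is $O(\log^2t)$. Their sum is $t$, a contradiction. ∎

### Proof of Lemma 4

**Step 1: comparing starting states.** Let $s\in B$ and $s^*=(x^*,v^*)\in B$. From $s$, move straight to $x^*$. Then follow the closed path of Lemma 8 with $w=(2r+L+C_1)(1,\dots,1)$. This ends at $x^*$ with $v\ge v^*$ in every coordinate.

The whole path has length at most a constant $n_0$, and $\|v\|\le r_1:=r+n_0$ along it. With probability at least $c$, the chain follows this path with $|Z|\le1$ at all visits to $0$ and $L$. In that case $G^\pm\le1+\Phi r_1$ throughout.

Put $D=2\Phi r_1$. For $H\ge h$, at the end of the path,
$$H-\lambda(v)\ge h-D-\lambda(v^*),\qquad -h-\rho(v)\ge-(h+D)-\rho(v^*).$$
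By (4) and Lemma 9, for $H\ge h\ge1+\Phi r_1$ and $n\ge n_0$,
$$\begin{aligned}&\mathbb P_s\big(\tau^+(h)\le3n,\ \tau^+(h)<\tau^-(H)\big)\\&\qquad\ge c\,\mathbb P_{s^*}\big(\tau^+(h+D)\le2n,\ \tau^+(h+D)<\tau^-(h-D)\big).\end{aligned}\tag{7}$$

**Step 2: windows.** Let $M$ be a large integer and $n=M^2$. No constant below depends on $M$. A *window* starts in $B$ and ends at the first time $T\ge n$ at which the chain is in $B$. Define
$$f(H)=\sup_{s\in B}\mathbb P_s(\tau^+(H)\le T)=\sup_{s\in B}\mathbb P_s(\tau^-(H)\le T).$$
The equality follows by reflection, and $f$ is nonincreasing.

For $s\in B$, Lemma 1 and $\|v_n\|\le r+n$ give $\mathbb E_sT\le Cn$. Lemmas 1 and 6(a), with (2), give
$$\mathbb P_s(T>2n)\le\mathbb P_s\big(\|v_n\|>\kappa n/(2\varepsilon)\big)+e^{-\kappa n/2}\le Ce^{-cn}.$$
Lemma 6(a) also gives $G^+_t\le C(1+\max_{k\le t}|Z_k|)$. Using (2) for the upper bound and the state $(L,0)$ for the lower bound,
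$$\tfrac12e^{-2\beta H}\le f(H)\le Cne^{-cH}\qquad(H\ge0).$$

**Step 3: choosing the height.** Let $g_j=f(M+2Dj)$ for $j\ge0$. By Step 2, there are constants $a,b>0$ such that, for large $M$, $g_j\le e^{-2bj}$ for all $j$ and $g_M\ge e^{-aM}$.

The sequence $\bar g_i=\max_{j\ge i}g_je^{bj}$ is nonincreasing, with $\bar g_0\le1$ and $\bar g_M\ge e^{-aM}$. Hence some $i_0<M$ has $\bar g_{i_0}\le e^a\bar g_{i_0+1}$. Choose $i\ge i_0$ such that $j=i+1$ attains the maximum defining $\bar g_{i_0+1}$. Then
$$e^{-b(i+1)}\ge\bar g_{i_0+1}\ge e^{-aM},\qquad g_j\le e^{a+b(i+1-j)}g_{i+1}\quad(j\ge i).$$
Set $h=M+(2i+1)D$. The first inequality gives $M\le h\le CM$. The second, with the monotonicity of $f$, gives
$$f(H)\le Ce^{-c(H-h)}f(h+D)\qquad\text{for all }H\ge h-D.\tag{$*$}$$
Let $\mathcal H$ consist of these heights $h$, one for each sufficiently large $M$.

**Step 4: a lower bound for the right exit.** Choose $s^*\in B$ with $\mathbb P_{s^*}(\tau^+(h+D)\le T)\ge f(h+D)/2$. We discard two events.

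- The event $T>2n$ has probability at most $Ce^{-cM^2}$. This is $o(f(h+D))$ as $M\to\infty$, because $f(h+D)\ge e^{-CM}$.
- On the event $\tau^-(h-D)<\tau^+(h+D)\le\min\{T,2n\}$, (8) forces $|Z|\ge h/\Phi-1$ in one of the $2n$ steps starting at time $\tau^-(h-D)$. By the strong Markov property, this event has probability at most $f(h-D)\cdot Cne^{-ch}$. This is $o(f(h+D))$ by $(*)$.

So for large $M$, the probability on the right of (7) is at least $f(h+D)/4$.

**Step 5: the race.** Fix $H\ge h$ and $s\in B$. Divide time into rounds of three consecutive windows. Each round starts in $B$ and lasts at least $3n$ steps. Let $J$ be the number of rounds begun before $\min\{\tau^+(h),\tau^-(H)\}$.

Given the past, a round ends the race on the right with probability at least $cf(h+D)$, by (7) and Step 4. It ends the race on the left with probability at most $3f(H)$. Therefore
$$\mathbb P_s(\tau^+(h)<\tau^-(H))\ge cf(h+D)\,\mathbb E_sJ,$$
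$$\mathbb P_s(\tau^-(H)<\tau^+(h))\le3f(H)\,\mathbb E_sJ.$$
The two probabilities sum to one by Lemma 2. By $(*)$, the second is at most $Ce^{-c(H-h)}$ times the first. ∎

### Proof of Theorem 2

By Theorem 1 and translation, it suffices to show that $E=\{\mathcal A_\infty=\{-1,\dots,L+1\}\}$ has probability zero.

For $h\in\mathcal H$, let $\sigma_h$ be the first start of a stay at which $\max\{H^-,H^+\}\ge h$. Then $\sigma_h\ge h$. Put
$$E_h=\{\sigma_h<\infty,\ \|v_{\sigma_h}\|\le h^5\}.$$

**First part: $\mathbb P(E\setminus E_h)\to0$.** On $E$, edges $-1$ and $L+2$ are crossed finitely often. So at the start of stay $k$ we have $H^-+H^+\ge2\alpha k-O(1)$. For all large $h$, the time $\sigma_h$ is thus the start of a stay of index at most $h^2$.

Both heights are at most $h+2$ at the starts of all stays up to $\sigma_h$. Apply Lemma 7 from time $0$ with $h+2$ in place of $h$. By Markov's inequality, the probability that $R_k>h^5$ for some $k\le h^2$ is at most $C/h$. This proves the claim.

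**Second part: a fixed chance of breaking the tie.** Condition on $\mathcal F_{\sigma_h}$ and suppose $E_h$ holds. By reflection, assume the stay starts at $L$. It is not the first stay, since $h>1$. The preceding exit was on the right and did not raise $H^+$, so $H^-\ge h>H^+$.

Renumber the stays from $\sigma_h$. If there has been no left exit before stay $k$, that stay starts at $L$ with $H^+\le h$ and $H^-\ge H_k:=h+2\alpha k$. It can exit left only if $\tau^-(H_k)<\tau^+(h)$.

By (8), (2) and Lemma 1, the event $\tau^-(H_k)\le T_B$ has probability at most $CR_ke^{-cH_k}$. From time $T_B$ on, Lemma 4 applies. So stay $k$ exits left with conditional probability at most
$$CR_ke^{-cH_k}+1-p_k,\qquad\text{where }p_k=\frac1{1+Ce^{-ck}}.$$

Let $q_k$ be the probability of no left exit in the stays of index below $k$. Lemma 7 gives
$$q_{k+1}\ge p_kq_k-C(h^5+k)e^{-cH_k}.$$
The product $p=\prod_kp_k$ is positive and does not depend on $h$. Hence $\lim_kq_k\ge p-Ch^5e^{-ch}\ge p/2$ for large $h$. In particular,
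$$\mathbb P(E\mid\mathcal F_{\sigma_h})\le1-p/2\quad\text{on }E_h.$$

By Lévy's zero–one law, $\mathbb P(E\mid\mathcal F_t)\to1$ almost surely on $E$. Since $\sigma_h\ge h$, it follows that $\mathbb P(E\cap E_h)\to0$ as $h\to\infty$ in $\mathcal H$. With the first part, $\mathbb P(E)=0$. ∎

## Appendix B: Supporting Results

Controlling logits through the largest step taken against them is an idea of [3, Proposition 2 and Lemma 4]. Lemmas 5 and 6 are versions that allow arbitrary initial logits and exits.

**Lemma 5** (Last departure). *Let $t_0\le t$ and $j<X_t$. If $j$ is not visited in $[t_0,t]$, then $\theta_t(j)\ge\theta_{t_0}(j)$. Otherwise $\theta_t(j)\ge-1-|Z_k|$, where $k$ is the last visit. For $j>X_t$, the bounds are $\theta_t(j)\le\theta_{t_0}(j)$ and $\theta_t(j)\le1+|Z_k|$.*

*The same holds at inner sites of the cell chain. Consequently, for $t>t_0$,*
$$G_t^+\le\Phi\Big(1+\max_{t_0<k\le t}|Z_k|\Big)\quad\text{if }X_{t_0}=0,\tag{8}$$
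*and the same bound holds for $G_t^-$ if $X_{t_0}=L$.*

*Proof.* A right step from $j$ at time $k$ requires $\theta_k(j)>-Z_k$ and lowers $\theta(j)$ by one. While the walk is to the right of $j$, it crosses only edges $j+2,j+3,\dots$, and these do not lower $\theta(j)$. The case $j>X_t$ follows by reflection. For (8), a path from $0$ to $L$ departs from every inner site, and $\sum_{j=1}^{L-1}\varphi_j=\Phi-1$. ∎

**Lemma 6** (Inner logits).

*(a) Let $t_0\le t$. Among the steps between these times, let $u$ be the largest $|Z|$ used at an inner site (zero if there is none), and let $\nu$ count the crossings of edges $0$ and $L+1$. Then*
$$\|v_t\|\le C(\|v_{t_0}\|+u+\nu+1).$$
*This also holds for the cell chain, with $\nu=0$.*

*(b) For the cell chain, put $u_t=\max_{k<t}|Z_k|$. There is $C_0$ such that $\|v_t\|\le C_0(u_t+1)$ whenever $t\ge C_0(\|v_0\|+u_t+1)$.*

*Proof.* By (1) and (4),
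$$\begin{aligned}\rho(v)&=-\alpha\ell(0)+\alpha\ell(L-1)-\ell(L)+\ell(L+1),\\ \lambda(v)&=-\ell(0)+\ell(1)-\alpha\ell(2)+\alpha\ell(L+1).\end{aligned}\tag{9}$$
For the cell chain, these identities hold for increments.

(a) Let $Y=\|v_{t_0}\|+u+1$. Consider the last time in $[t_0,t]$ with $X\ge L$, or $t_0$ if there is none. At that time $\rho(v)\ge-\Phi Y$, by Lemma 5. Afterwards edge $L$ is crossed at most once. By (9) and reflection,
$$\rho(v_t)\ge-\Phi Y-1-\nu,\qquad\lambda(v_t)\le\Phi Y+1+\nu.$$

Lemma 5 also gives $m\in\{0,\dots,L-1\}$ such that $v_t(j)\ge-Y$ for $j\le m$ and $v_t(j)\le Y$ for $j>m$. If $X_t$ is an inner site, it is assigned to one side according to the sign of its logit. So there is a vector $w$ with $\|w-v_t\|\le Y$ that is nonnegative for $j\le m$ and nonpositive for $j>m$.

The ratios $\varphi_j/\varphi_{j+1}=\sin(j\gamma)/\sin((j+2)\gamma)$ are positive and strictly increasing for $1\le j\le L-1$. Fix $q=q(m)>0$ strictly above those with $j\le m$ and strictly below the others. Then
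$$c\|w\|\le\sum_{j=1}^{L-1}(q\varphi_{j+1}-\varphi_j)w(j)=q\lambda(w)-\rho(w)\le C(Y+\nu).$$

(b) Let $K=\|v_0\|+u_t+1$. By (a), $\|v\|\le CK$ on $[0,t]$. Consider a subinterval of $[0,t]$ during which $L$ is not visited. Edges $0$, $L$ and $L+1$ are not crossed in it. By (9), edge $L-1$ is crossed at most $CK$ times. Applying (1) at $j=L-1,\dots,2$ bounds the crossings of edges $L-2,\dots,1$ in turn. So the subinterval has length at most $CK$. The same is true with $0$ in place of $L$.

For large $C_0$, the chain therefore visits $0,L,0$ in this order by time $t$. Its last visit to each end then comes after departures from all inner sites. The proof of (a) now applies with $Y=u_t+1$. ∎

**Lemma 7** (Successive stays). *Let $h\ge0$, and condition on $\mathcal F_\sigma$ for a stopping time $\sigma<\infty$. Number the stays from time $\sigma$ by $k=0,1,\dots$, counting a stay in progress as starting at $\sigma$. Call stay $k$ admissible if it exists and $H^+\le h$ at the starts of stays $0,\dots,k$. Let $N_k$ be its length and $R_k$ the value of $\|v\|$ at its start, both set to zero if it is not admissible. Then*
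$$\mathbb EN_k\le C\big(\|v_\sigma\|+e^{2\beta h}\big)(k+1)^2,\qquad\mathbb ER_k\le C(\|v_\sigma\|+h+k+1).$$

*Proof.* Let $Q=\|v_\sigma\|+e^{2\beta h}$ and $A_k=\sum_{i<k}\mathbb EN_i$. Let $U_k$ be the largest $|Z|$ in the admissible stays before stay $k$, or zero if there are none. Since $\mathbb Ee^{\beta|Z|}<\infty$, summing over these steps gives $\mathbb Ee^{\beta U_k}\le1+CA_k$. Jensen's inequality and Lemma 6(a), with $\nu\le2k+1$, give
$$\mathbb ER_k\le C\big(\|v_\sigma\|+k+1+\log(1+A_k)\big).$$
By Lemma 2, $\mathbb EN_k\le C(\mathbb ER_k+e^{2\beta h})$. Hence $A_{k+1}-A_k\le C(Q+k+\sqrt{A_k})$. Induction from $A_0=0$ gives $A_k\le C'Qk^2$ for a large constant $C'$. Both claims follow. ∎

**Lemma 8** (Prescribing the inner logits). *There is $C_1$ such that for every $w\in\mathbb R^{L-1}$ and every site of the cell, some closed path from that site changes $v$ by a vector within $C_1$ of $w$. The path stays in the cell, visits all its sites, and has length at most $C(1+\|w\|)$.*

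*Proof.* Let $\Psi:\mathbb R^L\to\mathbb R^{L-1}$ send crossing numbers of edges $1,\dots,L$ to the change in $v$. If $\Psi z=0$ and $z_L=0$, then (9) gives $z_{L-1}=0$, and (1) gives $z=0$. So the kernel has dimension at most one, and $\Psi$ is onto. By (3), the kernel contains the positive vector $(\varphi_1,\dots,\varphi_L)$.

Take a preimage of $w$ of norm at most $C\|w\|$. Add a multiple of this positive vector to make all entries at least $2$, and round to even integers. The multigraph with these edge multiplicities is connected and has even degrees, so it has an Euler circuit from every site. ∎

The last lemma is a discrete-time form of the monotonicity found by Tarrès [10], used in [2] and extended to stuck walks in [6, Lemma 3.2]. Comparing walks through their left and right departures also appears in [5].

**Lemma 9** (Comparison). *Consider two walks started at $x_0\in\{0,\dots,L\}$ and absorbed at $-1$ and $L+1$. Their logits have arbitrary initial values with $\theta_0(j)\ge\theta_0'(j)$ for $0\le j\le L$, and change by the increments of (1). For every $n$, the first walk is at least as likely as the second to be absorbed at $L+1$ by time $n$.*

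*Proof.* Let $a_j$ and $b_j$ count the left and right departures from $j$ so far, with primes for the second walk. Take independent copies $Z_{j,a,b}$ of $Z_0$. Each walk uses $Z_{j,a,b}$ when it is at $j$ with counts $(a,b)$. No walk uses a variable twice, so both have the correct law.

A *conflict* is a pair of times $(t,t')$ at which the walks are at the same site with the same counts there, and the first steps left while the second steps right. We use the following observation.

> If at some site the first walk has reached counts $(a,b)$ and the second has reached $(a',b')$, with $a>a'$ and $b<b'$, then a conflict occurred among those departures.

To see this, compare the numbers of left departures after equally many departures. Their difference starts at zero and changes by at most one at a time. It is positive after $\min\{a+b,a'+b'\}$ departures, so it passes from $0$ to $1$.

*There are no conflicts.* Suppose otherwise, and take a conflict at a site $j$ with $t+t'$ minimal. When a walk is at $j$,
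$$a_{j+1}=b_j+\mathbf 1\{x_0>j\},\qquad b_{j-1}=a_j+\mathbf 1\{x_0<j\},$$
$$\ell(j+2)=2b_{j+1}+\mathbf 1\{x_0>j+1\},\qquad\ell(j-1)=2a_{j-1}+\mathbf 1\{x_0<j-1\}.$$
So the two walks agree on $a_{j+1}$, $b_{j-1}$, $\ell(j)$ and $\ell(j+1)$.

Suppose $b_{j+1}<b'_{j+1}$. The second walk last departed from $j+1$ to the left, so it has had counts $(a_{j+1}-1,b'_{j+1})$ there. The observation gives an earlier conflict, which is impossible. Hence $b_{j+1}\ge b'_{j+1}$, and symmetrically $a_{j-1}\le a'_{j-1}$. By (1), $\theta_t(j)\ge\theta'_{t'}(j)$. Both walks use the same noise variable, so this is not a conflict.

*Conclusion.* Suppose the second walk is absorbed at $L+1$, with final counts $(a'_j,b'_j)$. Then $a'_0=0$, $b'_L=1$, and $b'_j=a'_{j+1}+\mathbf 1\{x_0\le j\}$ for $0\le j<L$.

Suppose some $a_j$ exceeds $a'_j$, and consider the first step at which this happens. By the observation, $b_j\ge b'_j$ at that step. If $j=L$, the first walk has already been absorbed. If $j<L$, then before this step
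$$a_{j+1}=b_j+\mathbf 1\{x_0>j\}\ge a'_{j+1}+1.$$
Both cases are contradictions. So the first walk never steps left from $0$ and takes no more left steps in total than the second. It therefore reaches $L+1$ no later. ∎

## Appendix C: Size of the Range and Time to Localize

### Proof of Theorem 3

The first bound is (5). For the second, take $X_0=0$ and a large integer $k$.

Use Lemma 8 to choose a closed path in the cell that cancels, up to error $C_1$, the change in $v$ caused by $2k$ crossings of each of the edges $0$ and $L+1$. Insert those crossings at visits to $0$ and $L$. The resulting path has length at most $Ck$, so all logits along it are at most $Ck$ in absolute value. The walk therefore follows it with probability at least $e^{-Ck^2}$. At its end, $H^-=H^+=2\alpha k$ and $\|v\|\le C_1$.

Fix a small constant $\delta>0$. By (2), with probability at least $1/2$, the next $\lceil e^{\beta\delta k}\rceil$ noise variables all satisfy $|Z|\le\delta k$. By Lemma 6(a), we then have $\|v\|\le k$ and $G^\pm<2\alpha k$ throughout these steps. So the walk remains in the cell.

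At this point all logits in the cell are at most $Ck$ in absolute value, by (4), and $\theta(-1)\ge-2k$. With probability at least $e^{-Ck}$, the walk next moves straight to $-1$ and then straight to $L+1$. By Theorem 2, one of these two sites lies outside $\mathcal A_\infty$. Therefore
$$\mathbb P\big(T_*\ge e^{\beta\delta k}\big)\ge e^{-Ck^2}.$$
Taking $k$ of order $\log t$ completes the proof. ∎
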